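# A Sharp Tail Condition for Posterior Consistency of Dirichlet Location-scale Mixtures in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression when the error density is given a symmetrized Dirichlet location-scale mixture of normals prior with the conjugate base measure. We show that the posterior is strongly consistent at every symmetric error density $f_0$ for which $\limsup_{y\to\infty}(\log_2 y)\int_y^{2y}f_0<1$. No moment, entropy, smoothness or Kullback–Leibler support condition is needed. The constant 1 is exact: at 1, and at every larger value, there is a smooth density for which the posterior of the coefficients escapes to infinity along a subsequence. For a normal prior on the coefficients, escape can occur even at a location mixture of standard normals. For errors with finite support, we show that the posterior of a location parameter is governed by a penalized Cauchy likelihood. Kernel smoothing therefore does not entirely remove the inconsistency found by Diaconis and Freedman.

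*AMS (2000) subject classification.* Primary 62G20; secondary 62F15, 62J05.
*Keywords and phrases.* Posterior consistency, Dirichlet process, location-scale mixtures, semiparametric regression, heavy tails.

## 1 Introduction

Dirichlet mixtures of normals (Ferguson, 1983, Lo, 1984) are a common prior for the error density of a linear model. One observes
$$Y_i=x_i'\beta_0+\epsilon_i,\qquad i=1,\dots,n,$$
where the $x_i\in\mathbb R^p$ are nonrandom and the $\epsilon_i$ are independent with an unknown symmetric density $f_0$. A random symmetric density is generated as
$$f(y)=\frac12\int\{\phi_{\theta,\sigma}(y)+\phi_{-\theta,\sigma}(y)\}\,dP(\theta,\sigma),\qquad P\sim Dir(\alpha G_0),\tag{1.1}$$
where $\phi_{\theta,\sigma}$ is the $N(\theta,\sigma^2)$ density. Throughout, $G_0$ is the conjugate base measure (Escobar and West, 1995): $\theta\mid\sigma\sim N(0,\xi\sigma^2)$, and $\sigma^{-2}$ is gamma with shape $r$ and rate $\lambda$. The constants $\alpha,\xi,r,\lambda>0$ are arbitrary.

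Diaconis and Freedman (1986a,b) placed a symmetrized Dirichlet process directly on the error distribution. They found that, with a Cauchy base measure, the posterior of a location parameter can be inconsistent. Consistency was recovered by using priors on densities: Pólya trees in Ghosal et al. (1999), and Dirichlet location mixtures in Amewou-Atisso et al. (2003). Tokdar (2006, Theorem 5.2) treated the prior (1.1) with a class of base measures. He proved weak consistency when $\int f_0(\log f_0)^2<\infty$ and $f_0$ has a moment whose order depends on $G_0$. For the conjugate base measures in his Remark 3.4, this order must exceed $4r/(1+r)$.

Later work on the model concerns rates and Bernstein–von Mises theorems under stronger restrictions on the errors (Chae, Kim and Kleijn, 2016, Chae, Lin and Dunson, 2016, Lee et al., 2020), or consistency outside a prior null set (Choi and Ramamoorthi, 2008). For density estimation, the conditions have been refined by Wu and Ghosal (2008), Canale and De Blasi (2017) and Bariletto and Walker (2026), all of whom work inside the Kullback–Leibler support of the prior.

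These results do not say whether any condition on $f_0$ is really needed in regression. Does the normal kernel abolish the Diaconis–Freedman phenomenon, and if not, at what point does it return? We have not found this question in the literature. The answer is given by the number
$$\tau(f_0)=\limsup_{y\to\infty}\ (\log_2y)\int_y^{2y}f_0(u)\,du.\tag{1.2}$$

Our main result is that the posterior is strongly consistent whenever $\tau(f_0)<1$ (Theorem 3.1). Conversely, in a model with an intercept, every $\tau\ge1$ equals $\tau(f_0)$ for some smooth $f_0$ at which the posterior of $\beta$ is inconsistent (Theorem 4.1).

The threshold comes from a balance of two effects. The conjugate base measure allows narrower kernels near the origin than far from it. Moving the origin onto a sharp peak of mass $\omega$ at distance $b$ therefore multiplies the marginal likelihood by up to $b^{n\omega}$. But the move breaks the symmetry of the other residuals, which costs a factor $2^{-n}$.

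Section 2 collects facts about the marginal likelihood. Sections 3 and 4 contain the two halves of the main result. Section 5 treats discrete errors, for which a Cauchy likelihood appears explicitly. The lemmas are proved in the appendix.

## 2 Preliminaries

**Posterior consistency for regression.** Let $\Pi^*$ be the law of $f$ in (1.1), let $\mu$ be the prior on $\beta$, and let $\Pi=\Pi^*\times\mu$. We use $t=\beta-\beta_0$ as the parameter, and write $v_i=x_i't$ and $z_i(t)=\epsilon_i-v_i$. The posterior probability of a subset $U$ of the parameter space $\Theta$ is $Z(U)/Z(\Theta)$, where
$$Z(U)=\int_U\prod_{i=1}^nf(z_i(t))\,d\Pi(f,t).$$
The posterior is *strongly consistent* if, for every $\delta>0$, the posterior probability of $\{\|f-f_0\|>\delta\text{ or }|t|>\delta\}$ tends to 0 almost surely. Here $\|\cdot\|$ is the $L_1$ norm.

**Assumption A.** $|x_i|\le L$ for all $i$, and the smallest eigenvalue of $n^{-1}\sum_{i\le n}x_ix_i'$ is bounded away from zero for large $n$.

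**Assumption B.** $\mu$ has a density that is bounded away from zero near $\beta_0$.

Assumption A is implied by the design conditions of Tokdar (2006). Since the $x_i$ are bounded, it yields a $q\in(0,1)$ such that, for large $n$,
$$\#\{i\le n:|x_i't|\ge q|t|\}\ge qn\quad\text{for all }t.\tag{2.1}$$

**Notations.** We put $\langle y\rangle=1+|y|$ and $y_S=(y_i)_{i\in S}$, and write $F_0$ for the law of the errors. The symbol $|\cdot|$ denotes Euclidean norm, cardinality or length. The letter $K$ denotes a constant, varying from line to line, that depends only on $\alpha,\xi,r,\lambda$ and the design. Constants implied by $O(\cdot)$ may depend on anything held fixed as $n\to\infty$.

**The marginal likelihood.** Let $m(y_S)=\int\prod_{i\in S}f(y_i)\,d\Pi^*(f)$ and $m(y_{S'}\mid y_S)=m(y_{S\cup S'})/m(y_S)$. The partition formula of Lo (1984) gives
$$m(y_S)=\sum_\rho \mathrm{pr}(\rho)\,2^{-|S|}\sum_{s\in\{\pm1\}^S}\ \prod_{C\in\rho}g\big((s_iy_i)_{i\in C}\big).\tag{2.2}$$
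Here $\rho$ runs over partitions of $S$, and $\mathrm{pr}(\rho)=\alpha^{|\rho|}\prod_C(|C|-1)!\;\Gamma(\alpha)/\Gamma(\alpha+|S|)$. For $z\in\mathbb R^k$,
$$g(z)=\frac{(2\lambda)^r\,\Gamma(r+k/2)}{\Gamma(r)\pi^{k/2}(1+k\xi)^{1/2}}\,R(z)^{-k-2r},\qquad R(z)^2=\min_\theta\Big\{2\lambda+\frac{\theta^2}{\xi}+\sum_i(z_i-\theta)^2\Big\}.\tag{2.3}$$
The function $R$ is 1-Lipschitz, being a minimum of 1-Lipschitz functions, and $R(z)\ge\max_i\langle z_i\rangle/K$.

**Lemma 2.1.** *Let $n\ge2$ and let $S,S'$ be disjoint subsets of $\{1,\dots,n\}$.*

(a) $m(y_S)\le(1+K|y_S-y'_S|)^{(2r+1)|S|}\,m(y'_S)$.

(b) $m(y\mid y_S)\le K\sqrt n/\langle y\rangle$ *for every $y\in\mathbb R$.*

(c) $m(y_{S\cup S'})\ge n^{-K}\binom{|S|+|S'|}{|S|}^{-1}m(y_S)\,m(y_{S'})$.

(d) *For any partition of $S$ into blocks $C$, any $d_C>0$ and any $w_C\ge0$ with $\sum w_C\le1$,*
$$m(y_S)\ge K^{-|S|}\prod_C(w_C/d_C)^{|C|}\,R(y_C)^{-2r}\exp\{-R(y_C)^2/d_C^2\}.$$

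**Remark 2.1.** By (a), for large $n$, moving $t$ by $O(n^{-2})$ changes $m(z_S(t))$ by at most a factor 2.

**Lemma 2.2.** *Let $h$ be a symmetric finite mixture of normals and let $\delta>0$. There is a $K_1=K_1(h,\delta)$ such that, for all $S$, $y_S$ and $v\in\mathbb R$,*
$$m(y_S)\ge e^{-K_1-\delta|S|}\prod_Sh(y_i),\qquad m\big((y_i-v)_{i\in S}\big)\ge2^{-|S|}e^{-K_1\langle v\rangle^2-\delta|S|}\prod_Sh(y_i).$$

## 3 Regression: Strong Consistency

Without Kullback–Leibler support, the marginal likelihood cannot be compared with $\prod f_0(\epsilon_i)$. We therefore set aside a small fraction of the errors as outliers, and compare their marginal likelihood at $t$ directly with their marginal likelihood at 0.

*3.1. The influence of outliers.* By (2.3), the fitted scale $R/\sqrt k$ of a block of $k$ residuals near $y$ is at least of order $\langle y\rangle/\sqrt k$. We construct a histogram with this resolution by a stopping rule of Whitney type.

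Fix $D\ge1$. Put $T=n^{D+1}$ and $\mathcal T_n=\{t\in n^{-2}\mathbb Z^p:|t|\le n^D\}$. Let $N\subset\{1,\dots,n\}$ and let $F$ be a probability on $[-T,T]$. For an interval $I$, let $cI$ be the concentric interval $c$ times as long. For $v\in\mathbb R$ define
$$A_v(y)=\min(\langle y\rangle,\langle y-v\rangle),\qquad A_v(I)=\inf_{y\in3I}A_v(y).$$
Call a dyadic interval $I=[j2^k,(j+1)2^k)$ *$v$-fine* if
$$\{|N|F(3I)+\sqrt n\}\,|I|^2\le A_v(I)^2.\tag{3.1}$$

If $I$ is $v$-fine and $J$ is dyadic with $3J\subset3I$, then $J$ is $v$-fine. Every dyadic interval of length at most $(2n)^{-1/2}$ is $v$-fine, and a $v$-fine interval containing $y$ has length at most $n^{-1/4}\langle y\rangle$. So the maximal $v$-fine intervals, which we call *$v$-cells*, partition $\mathbb R$. Let $I_v(y)$ be the $v$-cell containing $y$, and put
$$\bar f_v(y)=F(I_v(y))/|I_v(y)|.$$

**Lemma 3.1.** *The following hold for all $n\ge n_0$, where $n_0$ depends only on $D$, the design and $\alpha,\xi,r,\lambda$.*

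(a) $\bar f_v(y)\le4\bar f_0(y)\langle y\rangle/A_v(y)$ *for all $v$ and $y$.*

(b) $m(y_N)\ge K^{-|N|}e^{-n^{4/5}}\prod_N\bar f_0(y_i)$ *for all $y_N\in[-T,T]^N$.*

(c) *Let $\epsilon_i$, $i\in N$, be independent with law $F$. Let $O\subset\{1,\dots,n\}\setminus N$, and let $\epsilon_i$, $i\in O$, be fixed numbers with $|\epsilon_i|>T$. With probability at least $1-n^{-2}$,*
$$m(z_{N\cup O}(t))\le K^{|N|+|O|}e^{\sqrt n}\,m(\epsilon_O)\prod_N\bar f_{v_i}(\epsilon_i)\quad\text{for all }t\in\mathcal T_n.$$

These bounds match up to a constant factor per outlier, apart from the ratio $\langle y\rangle/A_v(y)$. That ratio is large only when $y$ is close to $v$, and this is how (1.2) enters.

**Lemma 3.2.** *Let $\tau>\tau(f_0)$ and $\eta>0$. There exist $M$ and a symmetric set $\mathcal A\subset[-M,M]$, on which $f_0$ is bounded, such that $F_0(\mathcal A^c)<\eta$ and the following holds. Put*
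$$B=\{i\le n:\epsilon_i\notin\mathcal A\},\qquad\kappa(t)=\#\{i\le n:|x_i't|>M\}.$$
*Then almost surely, for all large $n$,*
$$m(z_B(t))\le2^{\tau\kappa(t)}e^{K\eta n}\,m(\epsilon_B)\quad\text{for all }|t|\le n^D.$$

*3.2. The consistency theorem.* For $L_1$ neighborhoods we need a sieve. We use one that is selected by the posterior, an idea developed for location mixtures by Bariletto and Walker (2026).

**Lemma 3.3.** *Let $\delta\in(0,1)$. There exist $c_0>0$, sets $\mathcal F_n$ of densities, and finite sets $\Phi_n$ of $n^{3/4}$-Lipschitz functions $\mathbb R\to[0,1]$ with $\log|\Phi_n|=o(n)$, such that for large $n$:*

(a) $\Pi^*(\mathcal F_n^c\mid y_1,\dots,y_n)\le e^{-c_0n}$ *for all $y_1,\dots,y_n$;*

(b) *if $f\in\mathcal F_n$ and $\|f-f_0\|>\delta$, then $\int\varphi\,(f_0-f)>\delta/4$ for some $\varphi\in\Phi_n$.*

**Theorem 3.1.** *Let Assumptions A and B hold, and let $f_0$ be a symmetric density with $\tau(f_0)<1$. For every $\delta>0$ there is a $c_1>0$ such that, almost surely, for all large $n$,*
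$$\Pi\big(\|f-f_0\|>\delta\ \text{ or }\ |\beta-\beta_0|>\delta\ \big|\ Y_1,\dots,Y_n\big)\le e^{-c_1n}.$$

**Remark 3.1.** We have $\tau(f_0)=0$ if $\int f_0(y)\log\langle y\rangle\,dy<\infty$. So all $t$ densities and symmetric stable densities are covered, for all hyperparameters. We also have $\tau(f_0)=0$ if the masses $F_0((2^j,2^{j+1}])$ are eventually nonincreasing, since a monotone summable sequence is $o(1/j)$.

**Remark 3.2.** The theorem covers, for example, compactly supported densities with $\int f_0\log f_0=\infty$. Almost every $f$ from (1.1) is bounded, because $\int\sigma^{-1}dG_0<\infty$. Such an $f_0$ thus has infinite Kullback–Leibler divergence from almost every draw of the prior.

**Proof of Theorem 3.1.** Assume $\delta<1$. Fix $\tau\in(\tau(f_0),1)$ and take $D=2/q$. Choose $\delta_0\in(0,\delta)$ such that $\|f_0(\cdot+v)-f_0\|\le\delta/8$ for $|v|\le L\delta_0$. By Lemma 3.3(a), applied conditionally on $t$, it is enough to treat
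$$U_1=\{|t|\le\delta_0,\ f\in\mathcal F_n,\ \|f-f_0\|>\delta\},\quad U_2=\{\delta_0<|t|\le n^D\},\quad U_3=\{|t|>n^D\}.$$

Apply Lemma 3.2 with a small $\eta$, to be chosen last. We write $\eta'$ for quantities that do not depend on $n$ and tend to 0 with $\eta$. Statements about the data below hold almost surely for all large $n$; in particular $|B|\le\eta n$. Let $B^c=\{1,\dots,n\}\setminus B$, let $f_1=f_01_{\mathcal A}/F_0(\mathcal A)$, and put
$$\Lambda=m(\epsilon_B)\prod_{B^c}f_1(\epsilon_i).$$

*The denominator.* The density $f_1$ is bounded and compactly supported. Hence some symmetric finite normal mixture $h$ satisfies $\int f_1\log(f_1/h)<\eta$. Indeed, take $h=(1-\eta/4)h'+(\eta/4)\phi_{0,1}$, let $h'\to f_1$ in $L_1$, and apply bounded convergence to $f_1\log_+(f_1/h)$. Lemma 2.2 and the strong law then give $m(\epsilon_{B^c})\ge e^{-3\eta n}\prod_{B^c}f_1(\epsilon_i)$. By Remark 2.1, Assumption B and Lemma 2.1(c),
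$$Z(\Theta)\ge n^{-O(1)}m(\epsilon_1,\dots,\epsilon_n)\ge\Lambda e^{-\eta'n}.\tag{3.2}$$

*The set $U_3$.* Let $|t|>n^D$. Lemma 2.1(a) gives $m(z_B(t))\le|t|^{(4r+2)\eta n}m(\epsilon_B)$. By (2.1), at least $(q-\eta)n$ indices in $B^c$ have $|z_i(t)|\ge q|t|/2$. Add the indices of $B^c$ one at a time using Lemma 2.1(b), and note that $\prod_{B^c}f_1(\epsilon_i)\ge e^{-O(n)}$ by the strong law. If $(4r+3)\eta\le q/2$, we obtain
$$Z(U_3)\le\Lambda e^{O(n)}n^{n/2}\sup_{|t|>n^D}|t|^{-qn/2}\le\Lambda e^{O(n)}n^{-n/2}.\tag{3.3}$$

*Tests for $U_1$ and $U_2$.* To each $(f,t)\in U_1\cup U_2$ we attach functions $\psi_i$ with $|\psi_i|\le1$ and $\int\psi_if=0$.

On $U_1$, take $\psi_i=\varphi-\int\varphi f$, where $\varphi$ is the first member of $\Phi_n$ satisfying Lemma 3.3(b). Under the true law, $E\psi_i(z_i(t))\ge\delta/8$.

On $U_2$, take $\psi_i(y)=-\tanh(v_i)\tanh(y)$. Under the true law, $E\psi_i(z_i(t))=\chi(|v_i|)$, where $\chi(v)=\tanh(v)\,E\tanh(v+\epsilon_1)$ vanishes at 0 and is strictly increasing on $[0,\infty)$.

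By (2.1), in both cases
$$\sum_{i\le n}E\psi_i(z_i(t))\ge cn,\qquad c=\min\{\delta/8,\ q\chi(q\delta_0)\},$$
and $c$ does not depend on $\eta$. The sums $\sum_{i\le n}\psi_i(z_i(t))$ are within $o(n)$ of their means, uniformly on $U_1\cup U_2$. This follows from Hoeffding's inequality, a union bound over $\mathcal T_n\times\Phi_n$, and Lipschitz continuity in $t$. So if $\eta<c/4$, the data belong to all of the events
$$\mathcal E(f,t)=\Big\{\sum_{B^c}\psi_i(z_i(t))\ge cn/2\Big\}.$$

For fixed $B$, let $P_{f,t}$ be the law of $\epsilon_{B^c}$ under which the $z_i(t)$, $i\in B^c$, are independent with density $f$. Hoeffding's inequality gives
$$P_{f,t}(\mathcal E(f,t))\le e^{-c^2n/8}.\tag{3.4}$$
If $|v_i|>M$, the event $|\epsilon_i|\le M$ determines the sign of $z_i(t)$. Since $f$ is symmetric,
$$P_{f,t}(|\epsilon_i|\le M\text{ for all }i\in B^c)\le2^{|B|-\kappa(t)}.\tag{3.5}$$

*Conclusion.* By Lemma 3.2, $Z(U_1\cup U_2)\le\Lambda e^{K\eta n}X_n$, where
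$$X_n=\int_{U_1\cup U_2}2^{\tau\kappa(t)}\,1_{\mathcal E(f,t)}\prod_{B^c}\frac{f(z_i(t))}{f_1(\epsilon_i)}\ \Pi^*(df\mid z_B(t))\,\mu(dt).$$
Given $B$ and $\epsilon_B$, the remaining errors are independent with density $f_1$. As in Schwartz (1965), we take expectations inside the integral. The indicator times the likelihood ratio has conditional mean at most the $P_{f,t}$-probability that the events in (3.4) and (3.5) both occur. This is at most the bound (3.4) raised to the power $1-\tau$, times the bound (3.5) raised to the power $\tau$. The factors involving $\kappa(t)$ cancel, and
$$E(X_n\mid B,\epsilon_B)\le2^{|B|}e^{-(1-\tau)c^2n/8}.$$
By Markov's inequality and the Borel–Cantelli lemma, $X_n$ is eventually at most $n^2$ times this bound. Hence
$$Z(U_1\cup U_2)\le\Lambda\exp\{\eta'n-(1-\tau)c^2n/8\}.$$
Combining this with (3.2) and (3.3), and taking $\eta$ small, completes the proof. □

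## 4 Regression: Inconsistency

We now show that the gain allowed by Lemma 3.2 can be attained.

**Theorem 4.1.** *Let Assumption A hold, let the first coordinate of every $x_i$ be 1, and let $\mu$ have a positive continuous density on $\mathbb R^p$. Fix $\beta_0$.*

(a) *For every $\tau\ge1$ there exist a positive, infinitely differentiable, symmetric density $f_0$ with $\tau(f_0)=\tau$, and integers $n_j\uparrow\infty$, such that almost surely*
$$\Pi\big(|\beta-\beta_0|\le j\ \big|\ Y_1,\dots,Y_{n_j}\big)\to0.$$

(b) *Suppose also that the density of $\mu$ is at least $e^{-K_2(1+|\beta|^2)}$ for some $K_2$, and that $\tau\ge5$. Then $f_0$ can be taken to be a location mixture of normals with unit variance.*

**Remark 4.1.** Under the hypotheses of part (a), the posterior is consistent at all symmetric densities with $\tau(f_0)\le\tau$ *if and only if* $\tau<1$. We do not claim that every individual density with $\tau(f_0)\ge1$ is a point of inconsistency.

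**Remark 4.2.** The density in (b) has the form (1.1). It is bounded and analytic, and it has finite Fisher information. The constant 5 is chosen for convenience.

The construction adds a small, distant perturbation to a given density. The perturbation consists of $k$ normal peaks of width $\sigma$ and spacing $\ell$ near $b$, together with their reflections. Let $b\to\infty$ through fifth powers of integers. In the two cases of the theorem, choose these parameters, the sample size $n$ and an exponent $\gamma$ as follows.

| Case | $k$ | $\ell$ | $\sigma$ | $n$ | $\gamma$ |
|---|---|---|---|---|---|
| (a) | $1$ | $bn^{-1/2}$ | $n^{-1/2}$ | at least $b^3$ | $1$ |
| (b) | $b^{3/5}$ | $b^{1/5}$ | $1$ | $b^{11/5}$ | $1/5$ |

In case (a), take $n$ so large that the density of $\mu$ is at least $e^{-\sqrt n}$ on $\{|t|\le b+1\}$. In both cases this density is then at least $e^{-o(n)}$ on that set, and
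$$kb^2=n\ell^2,\quad k\langle k\ell\rangle^2\le4n\sigma^2,\quad k\le\sqrt n,\quad b^2=o(n),\quad k\ell=o(b),\quad \ell/\sigma=b^\gamma.\tag{4.1}$$
Put
$$H=\frac1{2k}\sum_{l=1}^k(\phi_{b+l\ell,\sigma}+\phi_{-b-l\ell,\sigma}).$$

**Lemma 4.1.** *Fix a symmetric finite normal mixture $h$, a radius $j$ and a number $\tau'>1/\gamma$. Let $\omega=\tau'/\log_2b$, and let the errors have density $(1-2\omega)h+2\omega H$. Then, as $b\to\infty$,*
$$\Pi(|t|\le j\mid Y_1,\dots,Y_n)\le2^{-(\gamma\tau'-1)n+o_P(n)}.$$

**Proof of Theorem 4.1.** We iterate the lemma, making each perturbation too rare to be seen at the earlier sample sizes. Constructions of this kind go back to Freedman (1963).

Start from $h_0=\phi_{0,1}$ and $b_0=n_0=1$. Given $h_{j-1}$, apply Lemma 4.1 with $h=h_{j-1}$ and $\tau'=\tau+1/j$, and set
$$h_j=(1-2\omega_j)h_{j-1}+2\omega_jH_j.$$
Take $b_j$ so large that:

1. under $h_j$, the posterior mass of $\{|t|\le j\}$ at sample size $n_j$ exceeds $2^{-j}$ with probability at most $2^{-j}$;
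2. $n_j>n_{j-1}$ and $n_{j-1}\omega_j\le4^{-j}$;
3. $b_j\ge100b_{j-1}$, and the positive component means of $H_j$ lie in $[b_j,1.1b_j]$.

The $h_j$ converge in $L_1$ to
$$f_0=a_0\phi_{0,1}+\sum_{j\ge1}2a_j\omega_jH_j,\qquad a_j=\prod_{l>j}(1-2\omega_l)\uparrow1,$$
and $n_j\|f_0-h_j\|\le4\sum_{l>j}4^{-l}\le2^{-j}$. So the event in item 1 has probability at most $2^{1-j}$ under $f_0$. The Borel–Cantelli lemma gives the asserted convergence.

Each derivative of $\phi_{\theta,\sigma}(y)$ is bounded uniformly over $\sigma\le1$ and $|y-\theta|\ge1$. Therefore $f_0$ is infinitely differentiable. In case (b), all components have unit variance.

It remains to compute $\tau(f_0)$. Taking $y=3b_j/4$ in (1.2) gives $\tau(f_0)\ge\tau$. For large $y$, the components with means outside $(y/2,3y]$ give $(y,2y]$ total mass at most $e^{-y^2/8}$. Those with means inside, if any, belong to a single $H_j$ with $b_j\asymp y$, and have total weight at most $\omega_j$. Hence $\tau(f_0)\le\tau$. □

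## 5 Location: Discrete Errors

The connection with Diaconis and Freedman is clearest when the peaks are atoms. Consider the location model $x_i=1$, and let the errors be copies of a variable $\epsilon$ taking finitely many values. With $\mathrm{Ent}$ denoting Shannon entropy, define
$$\Psi(t)=\tfrac12E\log\{2\lambda\xi+(\epsilon-t)^2\}+\tfrac32\,\mathrm{Ent}(|\epsilon-t|)+\Pr(\epsilon\ne t)\log2.$$
Up to an additive constant, the first term is half the expected negative log likelihood of a Cauchy model with scale $(2\lambda\xi)^{1/2}$. The other two terms are constant except at finitely many $t$, where they are smaller. Thus $\Psi$ is lower semicontinuous, and it tends to infinity with $|t|$.

**Theorem 5.1.** *If $\mu$ has a positive continuous density, then the posterior probability of any open set containing the minimizers of $\Psi$ tends to 1 almost surely.*

**Remark 5.1.** Let $\epsilon=\pm a$ with equal probabilities, and put $s=a^2/(2\lambda\xi)$. The quantity $e^{4\Psi(t)}/(2\lambda\xi)^2$ equals $16(1+s)^2$ at $t=0$ and $256(1+4s)$ at $t=\pm a$. Elsewhere it is at least $1024\max(1,4s)$. So the posterior of $\beta$ is consistent if $s<31+4\sqrt{61}$. If $s>31+4\sqrt{61}$, for instance if $a\ge8(2\lambda\xi)^{1/2}$, it concentrates on the set of wrong values $\{\beta_0-a,\beta_0+a\}$.

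**Proof of Theorem 5.1.** Fix $t_0$. Let $u$ run over the values of $|\epsilon-t_0|$, with probabilities $p_u$ and sample counts $n_u$. We work on the almost sure event that the sample frequencies converge. Put
$$c_u=2^{-1\{u>0\}}\Big\{\frac{\xi}{\pi(2\lambda\xi+u^2)}\Big\}^{1/2},\qquad a_u=c_u\Big(\frac{np_u}{2e}\Big)^{1/2},\qquad l_n=\frac12\log\frac{\xi n}{2\pi e}.$$
Then $\sum_un_u\log(p_ua_u)=n\{l_n-\Psi(t_0)+o(1)\}$.

For a lower bound, keep in (2.2) only the partition by the value of $|z_i(t_0)|$, and only those signs with all $s_iz_i(t_0)\ge0$. A block of $k$ copies of $u$ has $R^2=2\lambda+ku^2/(1+k\xi)$. Stirling's formula gives
$$n^{-1}\log m(z(t_0))\ge l_n-\Psi(t_0)+o(1).\tag{5.1}$$

For an upper bound, write $P=\sum_jW_j\delta_{(\theta_j,\sigma_j)}$ as in Sethuraman (1994). The variables $V_j=(2\lambda+\theta_j^2/\xi)/(2\sigma_j^2)$ are independent and gamma with shape $r+1/2$ and rate 1. They are independent of all the $W_j$ and $\theta_j$.

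Let $\delta>0$ be so small that the sets $S_u=\{j:||\theta_j|-u|<2\delta\}$ are necessarily disjoint and every nonzero $u$ exceeds $4\delta$. We use $\phi_{\theta,\sigma}(y)\le\min\{(2\pi\sigma^2)^{-1/2},|y-\theta|^{-1}\}$. For $|t-t_0|<\delta$ and $|z_i(t_0)|=u$, it gives
$$f(z_i(t))\le\delta^{-1}+(1+\delta')\,c_u\sum_{j\in S_u}W_jV_j^{1/2},$$
where $\delta'\downarrow0$ as $\delta\downarrow0$. The factor $1/2$ in $c_u$ for $u>0$ arises because only one of $\pm\theta_j$ can be within $\delta$ of $z_i(t)$.

Condition on the $W_j$ and $\theta_j$. The sums for different $u$ are then independent. Since $(EV_1^{k/2})^{1/k}\sim(k/2e)^{1/2}$, Minkowski's inequality gives, for large $n$,
$$m(z(t))\le E\prod_u\Big\{\delta^{-1}+(1+2\delta')a_u\sum_{S_u}W_j\Big\}^{n_u}\le(1+3\delta')^n\prod_u(a_un_u/n)^{n_u}.$$
The last step uses $a_u\to\infty$ and $\sum_u\sum_{S_u}W_j\le1$. Thus
$$\sup_{|t-t_0|<\delta}n^{-1}\log m(z(t))\le l_n-\Psi(t_0)+3\delta'+o(1).\tag{5.2}$$

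For large $|t|$, Lemma 2.1(b) gives $n^{-1}\log m(z(t))\le l_n+O(1)-\log|t|$. By this, (5.2) and compactness, there is a $c>0$ such that $n^{-1}\log m(z(t))\le l_n-\min\Psi-c$ outside the given open set, for all large $n$. On the other hand, (5.1) at a minimizer and Remark 2.1 give $n^{-1}\log Z(\Theta)\ge l_n-\min\Psi+o(1)$. □

## Appendix: Proofs

**Proof of Lemma 2.1.** (a) We have $R(z')\le R(z)(1+|z-z'|/\sqrt{2\lambda})$ and $\sum_C(|C|+2r)\le(2r+1)|S|$. Now compare (2.2) term by term.

(b) A partition and signs for $S$ extend to one more point with probabilities summing to one. The point joins a block $z$ of size $k\ge0$, where the empty block has $g=1$ and $R^2=2\lambda$. Adding a coordinate cannot decrease $R$. So (2.3) gives
$$g(z,\pm y)/g(z)\le K\sqrt{k+1}/R(z,\pm y)\le K\sqrt n/\langle y\rangle.$$

(c) Keep only the partitions in which no block meets both $S$ and $S'$. Then use $n^{-K}\le\Gamma(\alpha+k)/(\Gamma(\alpha)k!)\le n^K$ for $k\le n$.

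(d) Keep only the given partition, with all signs positive. We have
$$\mathrm{pr}(\rho)\ge K^{-|S|}\prod_C(|C|/|S|)^{|C|}\ge K^{-|S|}\prod_Cw_C^{|C|}.$$
For a block of size $k$, we have $g\ge K^{-k}k^{k/2}R^{-k-2r}$ and $\{R^2/(kd_C^2)\}^{k/2}\le\exp(R^2/d_C^2)$. □

**Proof of Lemma 2.2.** Write $h=\sum_{j\le J}a_j\phi_{\theta_j,\sigma_j}$. For $\sigma>\sigma_j$,
$$\inf_y\frac{\phi_{\theta,\sigma}(y)}{\phi_{\theta_j,\sigma_j}(y)}=\frac{\sigma_j}{\sigma}\exp\Big\{-\frac{(\theta-\theta_j)^2}{2(\sigma^2-\sigma_j^2)}\Big\}.$$
This is at least $e^{-\delta/2}$ on some compact rectangle $Q_j$ with nonempty interior. In the stick-breaking representation of $P$, consider the event that, for each $j\le J$, the $j$th atom lies in $Q_j-(v,0)$ and has weight at least $e^{-\delta/2}a_j$. Its probability is at least $e^{-K_1\langle v\rangle^2}$. On this event,
$$f(y-v)\ge\tfrac12e^{-\delta}\{h(y)+h(2v-y)\}\quad\text{for all }y.$$
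Both inequalities follow, the first by taking $v=0$. □

**Proof of Lemma 3.1.** (a) Let $I=I_0(y)$. Since $A_v\le A_0$, we have $I_v(y)\subset I$. Let $J$ be the largest dyadic interval containing $y$ with $|J|\le|I|A_v(y)/(2\langle y\rangle)$. For $n\ge16$ we have $|J|\le A_v(y)/4$, and so $A_v(J)\ge A_v(y)/2$. By (3.1) for $I$,
$$\{|N|F(3J)+\sqrt n\}|J|^2\le\langle y\rangle^2|J|^2/|I|^2\le A_v(J)^2.$$
Hence $|I_v(y)|\ge|J|\ge|I|A_v(y)/(4\langle y\rangle)$, which proves (a).

(b) Consider the finitely many 0-cells $I$ that meet $[-T,T]$, and put $\nu_I=A_0(I)^2/|I|^2\ge\sqrt n$. For large $n$,
$$A_0(I)/2\le\langle y\rangle\le2A_0(I)\quad\text{for }y\in19I.\tag{A.1}$$
We claim that
$$\sum_I\nu_I\le K|N|+O(n^{3/4}\log n).\tag{A.2}$$

A cell with $\nu_I\le32\sqrt n$ has $\int_Idy/\langle y\rangle\ge n^{-1/4}/K$. There are therefore $O(n^{1/4}\log n)$ such cells, and they account for the second term of (A.2).

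Let $I$ be any other cell, and let $\hat I$ be its dyadic parent. Since $\hat I$ is not 0-fine, (A.1) gives $\nu_I\le16\{|N|F(3\hat I)+\sqrt n\}$, and hence $\nu_I\le32|N|F(3\hat I)$. Go through these cells in order of increasing length. Select $I$ whenever $3\hat I$ is disjoint from $3\hat J$ for all previously selected $J$. The selected cells satisfy $\sum\nu_J\le32|N|$.

Each unselected $I$ can be assigned to a selected $J$ such that $|I|=2^k|J|$ for some $k\ge0$ and $3\hat J$ meets $3\hat I$. Then $3\hat J\subset19I$, so $\nu_I\le4^{1-k}\nu_J$ by (A.1). For given $J$ and $k$ there are at most 19 such $I$. Summing over $k$ and $J$ proves (A.2). In particular, there are $O(\sqrt n)$ cells.

Now apply Lemma 2.1(d) to the nonempty blocks $C=\{i\in N:y_i\in I\}$, with $w_C=F(I)$ and $d_C=|I|$. Taking $\theta\in I$ in (2.3) gives $R(y_C)^2/|I|^2\le K\nu_I+|C|$. Also $R(y_C)\le n^{O(1)}$. Together with (A.2), this proves (b).

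(c) We show that the errors can be moved anywhere within their cells at a bounded cost per point. Fix $t\in\mathcal T_n$ and write $z_i=z_i(t)$. For $i\in N$, put $I_i=I_{v_i}(\epsilon_i)$ and $d_i=|I_i|\ge(8n)^{-1/2}$. For fixed $\theta$, let
$$X_i=d_i^2\,1\{|z_i-\theta|<d_i/2\}.$$

If $X_i\neq0$, the nonrandom point $u_i=v_i+\theta$ is within $d_i/2$ of $\epsilon_i$. Therefore $A_{v_i}(I_i)\le\langle\theta\rangle$. Moreover, the two dyadic intervals $J$ of length $d_i/2$ adjacent to $I_i$ satisfy $3J\subset3I_i$, so they are $v_i$-fine. It follows that $I_i$ is either the $v_i$-cell containing $u_i$ or one of its two neighbors. By (3.1),
$$X_i\le\langle\theta\rangle^2/\sqrt n,\qquad EX_i\le3\langle\theta\rangle^2/|N|.$$
Since $e^x\le1+2x$ on $[0,1]$, we obtain $E\exp(\sqrt n\sum X_i/\langle\theta\rangle^2)\le e^{6\sqrt n}$. Thus $\sum X_i\le7\langle\theta\rangle^2$, except with probability at most $e^{-\sqrt n}$.

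The sum vanishes for $|\theta|>3T$. Take a union bound over $t\in\mathcal T_n$ and $\theta\in n^{-1}\mathbb Z\cap[-3T,3T]$, and round a general $\theta$ toward zero. With probability at least $1-n^{O(1)}e^{-\sqrt n}$,
$$\sum_Nd_i^2\,1\{|z_i-\theta|<d_i/4\}\le7\langle\theta\rangle^2\quad\text{for all }\theta\in\mathbb R,\ t\in\mathcal T_n.\tag{A.3}$$

Assume (A.3). Let $z'_N$ be any point of the box $Q=\prod_N(I_i-v_i)$, and let $z_O'=\epsilon_O$. Fix a block $C\subset N\cup O$ and signs $s$. Put $R=R((s_iz_i)_{i\in C})$, and let $\theta$ be the minimizer in (2.3). Applying (A.3) at $\theta$ and at $-\theta$,
$$\sum_{C\cap N}(z_i'-z_i)^2\le\sum_{C\cap N}d_i^2\le16\sum_C(s_iz_i-\theta)^2+14\langle\theta\rangle^2\le KR^2.$$
For $i\in C\cap O$ we have $|v_i|\le Ln^D$ and $|z_i|\ge n^{D+1}/2$, so $(z_i'-z_i)^2\le z_i^2/n\le KR^2/n$. The Lipschitz property now gives $R((s_iz_i')_{i\in C})\le KR$. By (2.2),
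$$m(z_{N\cup O})\le K^{|N|+|O|}\,m(\epsilon_O)\,m(z'_N\mid\epsilon_O).$$
Averaging over $z_N'\in Q$ yields
$$m(z_{N\cup O})\le K^{|N|+|O|}m(\epsilon_O)\,W_t\prod_N\bar f_{v_i}(\epsilon_i),\qquad W_t=\frac{\int_Qm(z'\mid\epsilon_O)\,dz'}{\prod_NF(I_i)}.$$
The possible boxes $Q$ are disjoint, and each occurs with probability equal to the denominator of $W_t$. Hence $EW_t\le1$. By Markov's inequality, $W_t\le e^{\sqrt n}$ for all $t\in\mathcal T_n$, except with probability at most $n^{O(1)}e^{-\sqrt n}$. □

**Proof of Lemma 3.2.** The sequence $F_0((2^j,2^{j+1}])$ is summable, so $\liminf_j jF_0((2^j,2^{j+1}])=0$. We may therefore choose $M=2^j\ge4$ such that $F_0([-M,M]^c)<\eta$, $F_0((M,2M])\log(2M)<\eta$, and
$$F_0((3v/4,3v/2])\log\langle v\rangle\le\tau\log2\quad\text{for all }v>M.\tag{A.4}$$
Put $\mathcal A=\{y:|y|\le M,\ f_0(y)\le M'\}$, with $M'$ so large that
$$F_0(\mathcal A^c)<\eta,\qquad F_0(\mathcal A^c\cap[0,2M])\log(2M)<\eta.\tag{A.5}$$

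Let $N=\{i\in B:|\epsilon_i|\le T\}$ and $O=B\setminus N$. Given $N$, $O$ and $\epsilon_O$, the errors indexed by $N$ are a sample from $F_0$ conditioned on $\mathcal A^c\cap[-T,T]$. Take this law as $F$; if the set is null, then $N$ is empty and $F$ is immaterial. Combine the three parts of Lemma 3.1 with Lemma 2.1(c). Almost surely, for large $n$ and all $t\in\mathcal T_n$,
$$m(z_B(t))\le e^{K\eta n}m(\epsilon_B)\exp\Big(\sum_{i\le n}V_i\Big),\qquad V_i=1\{\epsilon_i\notin\mathcal A\}\log\frac{\langle\epsilon_i\rangle}{A_{v_i}(\epsilon_i)}.$$

For $v\ge0$, the ratio $\langle y\rangle/A_v(y)$ lies between 1 and $\langle v\rangle$, and it is at most 3 unless $y\in(3v/4,3v/2]$. By symmetry, (A.4) and (A.5),
$$EV_i\le\eta\log3+\eta+\tau\log2\cdot1\{|v_i|>M+1\}.$$
The $V_i$ are independent and bounded by $O(\log n)$. By Hoeffding's inequality, almost surely $\sum(V_i-EV_i)=o(n)$ uniformly over $\mathcal T_n$.

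Finally, pass from a general $t$ to a nearby point of $\mathcal T_n$ by Remark 2.1. An index with $|v_i|>M+1$ at that point is counted by $\kappa(t)$. □

**Proof of Lemma 3.3.** Let $\mathcal F_n$ consist of the densities with $\|f(\cdot-u)-f\|\le\delta/20$ for all $|u|\le n^{-3/4}$. Since $\|\phi_{\theta+u,\sigma}-\phi_{\theta,\sigma}\|\le|u|/\sigma$, for large $n$ the density (1.1) lies in $\mathcal F_n$ whenever $P(\sigma<n^{-2/3})\le\delta/50$.

(a) Condition on the data, the partition and the signs. Each block $C$ contributes an atom of $P$, whose precision $\sigma_C^{-2}$ is gamma with shape $r+|C|/2$ and rate at least $\lambda$. So the probability that some $\sigma_C<n^{-2/3}$ is at most $n2^{r+n/2}\exp(-\lambda n^{4/3}/2)$. The mass of $P$ off these atoms has a $Beta(\alpha,n)$ law, and it exceeds $\delta/50$ with exponentially small probability.

(b) Choose $a$ with $F_0([-a,a]^c)<\delta/16$. Consider the $n^{3/4}$-Lipschitz functions $\mathbb R\to[0,1]$ that vanish outside $[-a-1,a+1]$. This class contains a $\delta/16$-net $\Phi_n$ in the supremum norm with $\log|\Phi_n|=O(n^{3/4})$.

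Let $f\in\mathcal F_n$ with $\|f-f_0\|>\delta$, and put $\Delta=f_0-f$. For large $n$, uniformly in $f$, shifts of size at most $n^{-3/4}$ change $\Delta$ by at most $\delta/16$ in $L_1$. Let $\varphi_0$ be the indicator of $\{\Delta>0\}\cap[-a,a]$, convolved with the uniform density on $[0,n^{-3/4}]$. It belongs to the class, and $\int\varphi_0\Delta>\delta/2-\delta/8$. Replacing $\varphi_0$ by the nearest member of $\Phi_n$ loses at most $\delta/8$. □

**Proof of Lemma 4.1.** Let $B$ index the errors drawn from $H$, and let $B_+$ index those drawn from its components with positive means. Since $\omega\to0$ and $n\omega\to\infty$,
$$|B|=(2+o_P(1))n\omega=o_P(n),\qquad|B_+|=(1+o_P(1))n\omega.$$
Put $\Lambda=(k\ell)^{-|B|}\prod_{B^c}h(\epsilon_i)$.

*Upper bound for $|t|\le j$.* With probability tending to one, every $\epsilon_i$ with $i\in B$ lies in $\{b/2\le|y|\le2b\}$. Condition on this event and on $B$. Apply Lemma 3.1(c) with $D=1$, $N=B$, $O=\emptyset$, and $F$ equal to $H$ conditioned on that set.

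An interval $J$ contains at most $1+|J|/\ell$ points of any progression with step $\ell$. Hence $F(J)\le2(1+|J|/\ell)/k$. Let $|v|\le Lj$, and let $I$ be a dyadic interval of length at most $\ell/8$ that meets the support of $F$. By (4.1), for large $b$,
$$\{nF(3I)+\sqrt n\}|I|^2\le\frac{4n}{k}\cdot\frac{\ell^2}{64}=\frac{b^2}{16}\le A_v(I)^2.$$
So on the support of $F$ we have $|I_v(y)|\ge\ell/16$ and $\bar f_v(y)\le34/(k\ell)$. With Remark 2.1, this gives
$$\sup_{|t|\le j}m(z_B(t))\le e^{o_P(n)}(k\ell)^{-|B|}.$$
Given $B$ and $\epsilon_B$, the ratio $\int m(z_{B^c}(t)\mid z_B(t))\,\mu(dt)\big/\prod_{B^c}h(\epsilon_i)$ has mean one. Therefore
$$Z(\{|t|\le j\})\le\Lambda e^{o_P(n)}.\tag{A.6}$$

*Lower bound near $t^*=(b,0,\dots,0)'$.* Here $z_i(t^*)=\epsilon_i-b$. Apply Lemma 2.1(d) to the partition of $B$ by component of origin, with $w_C=1/(2k)$. Take $d_C=\sigma/\sqrt\omega$ for blocks in $B_+$, and $d_C=\ell/\sqrt\omega$ for the others.

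Write each $\epsilon_i$, $i\in B$, as its component mean plus $\sigma\zeta_i$, with $\zeta_i$ standard normal. Let $R_C=R(z_C(t^*))$. Then $R_C^2\le K\langle k\ell\rangle^2+\sigma^2\sum_C\zeta_i^2$ for blocks in $B_+$, and $R_C^2\le Kb^2+\sigma^2\sum_C\zeta_i^2$ for the others. By (4.1),
$$\sum_CR_C^2/d_C^2\le K\omega n+\sum_B\zeta_i^2=o_P(n),\qquad\sum_C\log R_C=O_P(k\log n)=o_P(n).$$
Since also $|B|\log(1/\omega)=o_P(n)$,
$$m(z_B(t^*))\ge e^{-o_P(n)}(k\ell)^{-|B|}(\ell/\sigma)^{|B_+|}=(k\ell)^{-|B|}\,2^{\gamma\tau'n+o_P(n)}.$$

As $b^2=o(n)$, Lemma 2.2 with arbitrarily small $\delta$ gives $m(z_{B^c}(t^*))\ge2^{-n-o(n)}\prod_{B^c}h(\epsilon_i)$. Join the two bounds by Lemma 2.1(c), and integrate over $|t-t^*|\le n^{-2}$ using Remark 2.1. This gives
$$Z(\Theta)\ge\Lambda\,2^{(\gamma\tau'-1)n+o_P(n)}.$$
Dividing (A.6) by this bound proves the lemma. □

## References

Amewou-Atisso, M., Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. (2003). Posterior consistency for semi-parametric regression problems. *Bernoulli* **9**, 291–312.

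Bariletto, N. and Walker, S.G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* **23**, 379–404.

Chae, M., Kim, Y. and Kleijn, B. (2016). The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. arXiv:1607.04367.

Chae, M., Lin, L. and Dunson, D.B. (2016). Bayesian sparse linear regression with unknown symmetric error. arXiv:1608.02143.

Choi, T. and Ramamoorthi, R.V. (2008). Remarks on consistency of posterior distributions. arXiv:0805.3248.

Diaconis, P. and Freedman, D. (1986a). On the consistency of Bayes estimates. *Ann. Statist.* **14**, 1–26.

Diaconis, P. and Freedman, D. (1986b). On inconsistent Bayes estimates of location. *Ann. Statist.* **14**, 68–87.

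Escobar, M. and West, M. (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.* **90**, 577–588.

Ferguson, T.S. (1983). Bayesian density estimation by mixtures of normal distributions. In *Recent Advances in Statistics* (Rizvi, M., Rustagi, J. and Siegmund, D., eds.), 287–302.

Freedman, D. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* **34**, 1386–1403.

Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. (1999). Consistent semiparametric Bayesian inference about a location parameter. *J. Statist. Plann. Inference* **77**, 181–193.

Lee, K., Chae, M. and Lin, L. (2020). Bayesian high-dimensional semi-parametric inference beyond sub-Gaussian errors. arXiv:2008.13174.

Lo, A.Y. (1984). On a class of Bayesian nonparametric estimates I: Density estimates. *Ann. Statist.* **12**, 351–357.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. Verw. Gebiete* **4**, 10–26.

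Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4**, 639–650.

Tokdar, S.T. (2006). Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. *Sankhyā* **68**, 90–110.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Statist.* **2**, 298–331.
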